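# Mergeable Bucket Sketches for Euclidean Similarity Search: Tight Exponents for Fast Queries and for Large Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A hash index is *mergeable* if the index of a union of datasets can be computed bucket by bucket from small sketches, along any merge tree. The SLASH system of Meisburger and Shrivastava is built on this property. We ask how efficient such an index can be for $c$-approximate near-neighbor search on $n$ worst-case Euclidean points.

In our model, buckets may share the parts of their sketches that belong to a common address prefix. Probe addresses do not depend on the data, and each sketch nominates candidates on its own. A query makes $n^{\rho_q+o(1)}$ probes, and every table, including intermediate ones, uses $n^{\rho_u+o(1)}$ words per point.

We prove matching upper and lower bounds in two regimes. For every $c>1$, the optimal space exponent as $\rho_q\to0$ is
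$$1+\rho_u=\frac{1}{1-c^{-2}e^{1-1/c^2}}.$$
As $c\to\infty$, the entire optimal trade-off is $(\sqrt{\rho_q}+\sqrt{\rho_u})^2=(e+o(1))/c^2$. The corresponding constant is $4$ for data-independent hashing and $2$ for data-dependent hashing. In both regimes, mergeable sketches beat classical locality sensitive hashing by a polynomial factor, and they cannot reach the data-dependent bounds.

## 1 Introduction

In the $(c,r)$-near-neighbor problem we index a set $P\subset\mathbb R^d$ of at most $n$ points. Given a query within distance $r$ of some data point, we must find a data point within distance $cr$. Large datasets are spread over many machines, so it matters whether indexes built separately can be combined.

**Indexes that merge bucket by bucket:** Meisburger and Shrivastava [1] give every machine the same locality sensitive hash (LSH) functions and replace each bucket by a fixed-size mergeable sketch. The machines index their data without communicating. Any bucket of the global index can then be obtained by a tree reduction on short messages.

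For i.i.d. data and queries with few points within distance $cr$, they state a query cost of $n^{\rho/(1-\rho)}$ sketch merges, where $\rho<1/2$ is the LSH exponent. With optimal Euclidean LSH this is about $n^{1/(c^2-1)}$.

**Classical LSH stops at $1/c^2$:** Ordinary LSH tables also merge, by concatenating unbounded buckets. They achieve exponent $1/c^2$ [2], which is optimal for data-independent LSH families [3]. To our knowledge, this exponent and its time-space trade-off [4, 5] are the best published worst-case bounds for an index that merges bucket by bucket.

**Data-dependent hashing is faster:** Andoni and Razenshteyn [6] reach exponent $1/(2c^2-1)$, and Andoni, Laarhoven, Razenshteyn and Waingarten [4] give the full trade-off. These structures find dense clusters and recenter the hash functions on them. Different machines would choose different functions, so their buckets would not correspond.

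**Other related work:** FLASH [7] bounds buckets by reservoir sampling. FLINNG [8] uses group testing to answer $\gamma$-stable queries in time about $n^{1/2+\gamma}$. Layered LSH [9] reduces the network traffic of distributed queries. Mergeable summaries were formalized in [10]. None of these works determines the search exponent under a mergeability requirement.

**Focus and Contributions:** We determine that exponent in two regimes, in the model of Section 3. We assume nothing about the data, its division among machines, or the merge order.

**1. A mergeable index that beats LSH:** We construct sketches of $\operatorname{polylog}n$ bits that attain the bounds in the abstract. For fast queries at $c=2$, the space exponent drops from $2.778$ to $2.124$. For large $c$, the balanced exponent $\rho_q=\rho_u$ drops from $1/c^2$ to $(e/4+o(1))/c^2$.

**2. A matching lower bound:** No index in the model does better in either regime. The sketches may be arbitrary strings of $n^{o(1)}$ bits, and merging may use unlimited computation. In particular, the bound covers the SLASH architecture with any hash family and any sketch of that size.

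## 2 Background

### 2.1 Hashing Trade-offs

With query time $n^{\rho_q+o(1)}$ and space $n^{1+\rho_u+o(1)}$, data-independent filters achieve [4, 5]
$$(c^2+1)\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}=2c,$$
and data-dependent hashing achieves [4]
$$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}=\sqrt{2c^2-1}.$$
See [11] for a recent survey.

### 2.2 Weighted MinHash

Give each symbol $b$ of a finite alphabet an independent standard exponential variable $E_b$. A positive distribution $p$ ranks the symbols by increasing $E_b/p(b)$. The first symbol is the *MinHash of $p$*, and its law is $p$. We use a finite form of the Poisson matching lemma of Li and Anantharam [12].

**Fact 1.** *Let $p,p'$ be positive distributions chosen independently of the $E_b$, and let $b$ be the MinHash of $p'$. Then* $\mathbb E[\operatorname{rank}_p(b)\,p(b)/p'(b)]\le2$.

*Proof.* The minimum $\theta=E_b/p'(b)$ is standard exponential and independent of $b$. Given $b$ and $\theta$, every other $E_{b'}$ is $\theta p'(b')$ plus a standard exponential. So $b'$ precedes $b$ under $p$ with probability at most $\theta p'(b)p(b')/p(b)$. Hence $\mathbb E[\operatorname{rank}_p(b)\mid b]\le1+p'(b)/p(b)$. Multiply by $p(b)/p'(b)$ and average over $b$. ∎

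### 2.3 Gaussian Hypercontractivity

**Fact 2** (Nelson; see [13]). *Let $X,X'$ be $\sigma$-correlated standard Gaussian vectors. Let $a,b\in(0,1)$ satisfy $(1-a)(1-b)\ge\sigma^2ab$. Then functions $f,g$ with values in $[0,1]$ satisfy*
$$\mathbb E[f(X)g(X')]\le(\mathbb Ef)^a(\mathbb Eg)^b.$$

## 3 The Index: Forecast Tables

**Design: Merge Along Address Paths.** Machines share a random seed that is independent of the data. Addresses are the nodes of a rooted tree whose depth and degree are at most $w$. A *table* occupies a parent-closed set of nodes and stores a word at each.

The *sketch* $\Sigma_v$ of bucket $v$ is the sequence of words from the root to $v$, with blanks at unoccupied nodes. It takes at most $2^w$ values.

**Definition 1.** A *mergeable index* has three operations.

1. **Insert.** The table of one point is a function of the point, its identifier and the seed.
2. **Merge.** Tables of two disjoint sets are combined into a table of their union, using fresh random coins. For each $v$, the conditional law of the new $\Sigma_v$ depends on the input tables only through their sketches at $v$.
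3. **Query.** The query and the seed determine a parent-closed set of probed nodes. Each probed node $v$ nominates at most $w$ identifiers, as a function of $v$, $\Sigma_v$ and the seed.

Flat tables of sketches, as in [1], are a special case. Arrange their addresses in a binary trie, and merge the occupancy of internal nodes by OR.

**Algorithmic Challenges:** A bucket must forget almost all its points before it knows what the other machines hold. A point that looks ordinary on one machine may turn out to be the center of the whole dataset. Each merge can then move the surviving candidates a little farther from the query.

### 3.1 The Solution: Forecasts instead of Frequency Counts

We treat the bits of an address as noisy measurements of the query. Before each bit, a group of points offers a *forecast*: a distribution on the group whose mean estimates the query.

Groups are combined by exponential weights, using the mixability argument from online learning [14, 15]. A group is scored only on forecasts made before the corresponding bit was seen. The loss in a merge therefore depends on the number of groups combined, and not on their sizes.

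Good forecasts also save space, because a group needs to occupy only the addresses that it predicts well. We spend the saved space on longer addresses, which make later merges more accurate. Balancing these two effects produces the constant $e$.

## 4 Overall Algorithm and Implementation Details

Scale so that $cr=1$. Appendix 1 fixes positive constants $\Lambda,\gamma,T_0$, a number of levels $\ell$, and positive constants $h_i,\beta_i,\nu_i$ for $1\le i\le\ell$. Put
$$N_i=\lceil n^{h_i}\rceil,\qquad \tau_i=h_1+\dots+h_i,\qquad \eta_i=\frac{\beta_i}{1+\beta_i}.$$
The constants will satisfy $\tau_\ell>1$ and $\nu_i\le\rho_u+\tau_i$. We take $n$ sufficiently large.

**Initialization:** Map every point to $d_0=\lceil\log^2n\rceil$ random Fourier features [16],
$$x\mapsto\Lambda\cos\big(\sqrt2\,(g_j\cdot x)/\Lambda+\phi_j\big),$$
with standard Gaussian vectors $g_j$ and uniform phases $\phi_j$. We identify points with their images in $[-\Lambda,\Lambda]^{d_0}$. On this space we use $\|z\|^2=d_0^{-1}\sum_jz_j^2$ and the matching inner product.

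Let $k=\lceil\log\log n\rceil$ and $\delta=k^{-1/4}$. Let $K(T)$ be the least multiple of $k$ that is at least $2T\delta^{-2}\ln n$.

The address tree has alphabet $\{\pm1\}^k$, so a node of depth $j$ is a string $Y_1\cdots Y_{jk}$. Its word has one *slot* for each extension $Y_1\cdots Y_{t-1}$ with $jk<t\le jk+k$. That slot belongs to *step $t$*.

The seed also supplies the following independent variables:

- a uniform coordinate $I_t\in[d_0]$ for each step;
- a standard exponential $E_{j,b}$ for each depth and symbol;
- a uniform $\zeta_{i,t}\in(0,1]$ for each level and step.

**Forecasters and cost:** A *forecaster of horizon $T$* occupies a parent-closed set of nodes of depth less than $K(T)/k$. In each slot it has a distribution $\mu$ on its points, with mean $o$ and variance $V=\mathbb E_\mu\|y-o\|^2$.

At step $t$ it gives the next bit $Y_t$ probability $(1+\delta Y_to_{I_t})/2$. At an occupied node of depth $j$, these probabilities define a distribution $p$ on the next symbol. Rank the children by increasing $E_{j,b}/p(b)$.

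The *cost* of a node is the sum of the logarithms of the ranks on its path. To *prune at $\nu$* is to remove all nodes of cost above $\nu\ln n$.

**Accumulators:** A level-$i$ accumulator combines level-$(i-1)$ forecasters, which we call its members. At step $t$ of a path, a member has weight $W=\exp(\sum_{s<t}z_s)$, where
$$z_s=\eta_i\delta Y_s\,o_{s,I_s}-\frac{\eta_i\delta^2}{2}\Big(\|o_s\|^2+(1-\eta_i)V_s\Big).\tag{1}$$
The accumulator's forecast is the weighted mixture of the forecasts of the members that occupy the node. Each slot stores only
$$\sum W,\qquad\sum Wo,\qquad\sum W(\|o\|^2+V),$$
and $\lceil\log n\rceil$ independent identifiers sampled from the mixture.

To add two accumulators, add their sums. Take each sample from one side or the other with probability proportional to that side's total weight. The root word records the number of members.

**Pre-processing Phase:** A *schedule* is a sequence $T_0\le T_1\le\dots\le T_{\ell-1}$ whose terms are $T_0$ or have the form $1/(j\gamma)$ for a positive integer $j$. There are finitely many schedules. We run all of them with the same seed and concatenate their words.

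The level-0 forecaster of a point $x$ always forecasts $x$. It has horizon $T_0$ and is pruned at $\rho_u$. The table of $x$ is a level-1 accumulator with this single member.

Merging propagates carries, as in the logarithmic method [17].

> **Algorithm 1: Merging two tables, for one schedule.** For $i=1,\dots,\ell$:
>
> 1. Add the two level-$i$ accumulators. Add the carry from level $i-1$, if there is one, as a new member.
> 2. If there are now at least $N_i$ members, remove the accumulator and regard its mixture as one level-$i$ forecaster. This is the carry.
> 3. If there is a carry and $T_i>T_{i-1}$, extend it to horizon $T_i$ below every occupied node of its last depth. At a new step $t$, copy the forecast and samples from step $\lceil\zeta_{i,t}K(T_{i-1})\rceil$ of the same path. Then prune at $\nu_i$.

An accumulator always has fewer than $2N_i$ members. A level-$i$ forecaster represents at least $n^{\tau_i}$ points, so level $\ell$ never carries. Every operation at a node uses only that node and its ancestors, as Definition 1 requires.

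**Querying:**

> **Algorithm 2: Querying.** Form the forecaster that always forecasts $q$, with horizon $\max(T_0,1/\gamma)$, and prune it at $\rho_q$. Probe its nodes and nominate all samples stored in them.

**Precision:** Store numbers in fixed point with $\lceil\log^2n\rceil$ fractional bits, so that additions are exact. All weights lie in the range $\exp(\pm O(\delta^{-1}\log n))$. Rounding therefore changes weights by factors $1+n^{-\omega(1)}$. It leaves the stored moments within $n^{-\omega(1)}$ of the true moments of the sample distribution.

These errors are absorbed by the $O(\delta^3)$ terms in the analysis. Each word, and hence each sketch, has $\operatorname{polylog}n$ bits.

## 5 Analysis of Algorithm: Correctness and Optimality

### 5.1 Preliminaries and Main Result

**Definition 2.** An index is *correct* if the following holds for every set of at most $n$ points, every binary merge tree, and every query with a data point within distance $r$. With probability at least $2/3$, some nominated point is within distance $cr$.

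**Definition 3.** A pair $\rho_q,\rho_u>0$ is *achievable for $c$* if, for all $n$ and $d$, there is a correct mergeable index such that:

- $w=n^{o(1)}$;
- every query probes at most $n^{\rho_q+o(1)}$ nodes;
- every table of a set $P$, including intermediate tables, occupies at most $|P|\,n^{\rho_u+o(1)}$ nodes.

**Theorem 1 [Main Result].**

**(a)** *Fix $c>1$ and let*
$$\rho^*(c)=\frac{1}{c^2e^{1/c^2-1}-1}.$$
*If $\rho_u>\rho^*(c)$, then $(\rho_q,\rho_u)$ is achievable for every $\rho_q>0$. If $0<\rho_u<\rho^*(c)$, then it is not achievable for sufficiently small $\rho_q>0$.*

**(b)** *For every $\varepsilon>0$ there is $c_0$ such that the following holds for all $c\ge c_0$ and $\rho_q,\rho_u>0$. The pair is achievable if*
$$c^2(\sqrt{\rho_q}+\sqrt{\rho_u})^2\ge e+\varepsilon,$$
*and it is not achievable if this quantity is at most $e-\varepsilon$.*

*The upper bounds hold with $w=\operatorname{polylog}n$ and success probability $1-o(1)$. The lower bounds hold already for $d=\lceil\log^2n\rceil$.*

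**Proof:** See Appendices 1 and 2.

**Asymptotic Running Time:** Merging the sketches of one bucket takes $\operatorname{polylog}n$ time and communication. Given access to the nominated points, a query takes $d\,n^{\rho_q+o(1)}$ time. Unlike [1], we compute distances to choose among the nominees.

**Comment on the constant $e$:** Both proofs track the same quantity. It is the mean squared distance from the query to a candidate, plus $\beta$ times the squared distance from the query to the candidates' mean. As groups grow, $\beta$ decreases to zero. The logarithm of the table size then grows by the factor $e^{G(\beta)}$, where
$$G(\beta)=\int_0^\beta\frac{s\,ds}{(1+s)^2}=\ln(1+\beta)-\frac{\beta}{1+\beta}.$$
The threshold in (a) is the solution of $G(c^2-1)=\ln(1+1/\rho^*)$. The constant in (b) is $\lim_{\beta\to\infty}(1+\beta)e^{-G(\beta)}=e$.

## 6 Evaluations and Results

We compare exponents only. The index has large constants and has not been implemented. The three numerical columns give the space exponent $1+\rho_u$ as $\rho_q\to0$.

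| Index | $c=1.5$ | $c=2$ | $c=3$ | $\rho_q=\rho_u$, large $c$ |
|---|---|---|---|---|
| Data-independent [2, 4, 5] | 6.760 | 2.778 | 1.563 | $1/c^2$ |
| **Mergeable (Theorem 1)** | **4.437** | **2.124** | **1.370** | $\sim e/(4c^2)$ |
| Data-dependent [4, 6] | 3.240 | 1.778 | 1.266 | $\sim1/(2c^2)$ |

For fast queries, both gaps are strict for every $c>1$. With $z=1-1/c^2$, the three values of $c^2\rho_u/(1+\rho_u)$ are
$$(1-z/2)^{-2}>e^z>1+z.$$

## 7 Implications and Conclusion

Machines that share only a seed can build bucket sketches that merge into an index polynomially better than classical LSH. On worst-case data, they cannot recover the full gain of data-dependent hashing within our model. Theorem 1 gives the exact limit for fast queries, and the limit to leading order for large $c$.

Three questions remain open. We have not determined the trade-off for fixed $c$ and polynomial query time. Our construction shares words along address prefixes, and we do not know whether flat tables can match it. Our lower bound does not cover adaptive probes or joint decoding of different address paths.

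## Appendix 1: Proof of the Upper Bounds

### A1.1 Size and Number of Probes

**Lemma 1.** *A forecaster of constant horizon, pruned at $\nu$, occupies at most $n^{\nu+o(1)}$ nodes.*

*Proof.* The reciprocal ranks of the children of a node sum to at most $1+k$. Hence $\sum e^{-\text{cost}}\le(1+k)^j$ over the occupied nodes of depth $j$. The depth is $O(\log n/\sqrt k)$, so $(1+k)^j=n^{o(1)}$. Each remaining node contributes at least $n^{-\nu}$ to the sum. ∎

This bounds the number of probes.

By induction, a level-$i$ forecaster occupies at most $n^{\rho_u+\tau_i+o(1)}$ nodes. Indeed, it is either pruned at a value at most $\rho_u+\tau_i$, or it occupies the union of the nodes of fewer than $2N_i$ members. It represents at least $n^{\tau_i}$ points.

A table occupies the nodes of its accumulators' members, and these members partition its points. The size requirement of Definition 3 follows.

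### A1.2 The Reference Path

Fix the dataset, the merge tree, the query $q$, and a point $x$ within distance $1/c$ of $q$.

For two points at original distance $s$, a feature has expected squared difference $\Lambda^2(1-e^{-s^2/\Lambda^2})$. By Hoeffding's inequality, with probability $1-o(1)$,
$$\|x-q\|^2\le c^{-2}+o(1),\qquad \|y-q\|^2\ge1-\frac1{2\Lambda^2}-o(1)\tag{2}$$
for every data point $y$ whose original distance from $q$ exceeds $1$. Condition on such features.

We will choose a point $m$ on the segment from $q$ to $x$. Put $\alpha=\|m-q\|$. Let $m_t=m$ for $t\le K(T_0)$, and $m_t=q$ afterwards.

The *reference path* takes, at each depth, the MinHash of the product distribution whose bit probabilities are $(1+\delta Y_tm_{t,I_t})/2$. It is used only in the analysis.

Let $\mathcal F_t$ record the variables $\zeta$, the pairs $(I_s,Y_s)$ for $s<t$, and the exponentials of all blocks completed before step $t$. Occupancy and forecasts at step $t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the coordinate $I_t$ is uniform, and
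$$\mathbb E[Y_t\mid\mathcal F_t,I_t]=\delta m_{t,I_t}.$$

A forecaster $F$ *survives* if it occupies the whole reference path within its horizon. In that case, define the following averages over its steps on that path:
$$U(F)=\operatorname{avg}_t\|o_t-q\|^2,\qquad D(F)=\operatorname{avg}_t\mathbb E_{\mu_t}\|y-q\|^2=U(F)+\operatorname{avg}_tV_t.$$
Replacing $q$ by $m_t$ changes any of these squared distances by at most $4\Lambda\alpha$.

Let $i^*$ be the level of the final accumulator that contains $x$. For each schedule, define:

- $F_0$, the level-0 forecaster of $x$;
- $M_i$, for $i\le i^*$, the mixture of the level-$i$ accumulator containing $x$, taken when it carries or at the end;
- $F_i$, for $1\le i<i^*$, the carry made from $M_i$.

Each of the next three lemmas holds with probability $1-o(1)$. There are constantly many schedules and levels, so we may assume that they hold for all of them at once.

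**Lemma 2 (Cost).** *Consider the query's forecaster or some $F_i$, before pruning, and let $T$ be its horizon. If it survives, each of its nodes on the reference path has cost at most*
$$\frac{\delta^2}{2}\sum_{t\le K(T)}\|o_t-m_t\|^2+o(\log n).$$

*Proof.* Stop all sums and products when the path leaves the occupied nodes.

In each block, let $p$ be the forecaster's distribution and $p'$ the reference distribution. Neither depends on that block's exponentials. By Fact 1, the product of $\operatorname{rank}_p(b)\,p(b)/p'(b)$ over the blocks has expectation at most $2^{K(T)/k}=n^{o(1)}$. Markov's inequality therefore bounds the total cost by
$$\sum_t\ln\frac{1+\delta Y_tm_{t,I_t}}{1+\delta Y_to_{t,I_t}}+o(\log n).$$
Each summand is $O(\delta)$ and has conditional mean $\frac{\delta^2}{2}\|o_t-m_t\|^2+O(\delta^3)$. The centered sum has variance $O(K(T)\delta^2)=O(\log n)$, and $K(T)\delta^3=o(\log n)$. Chebyshev's inequality finishes the proof, since cost never decreases along a path. ∎

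**Lemma 3 (Mixing).** *If $F_{i-1}$ survives, then $M_i$ survives and*
$$D(M_i)+\beta_iU(M_i)\le D(F_{i-1})+\beta_iU(F_{i-1})+\frac{(1+\beta_i)^2}{\beta_i}\frac{h_i}{T_{i-1}}+8\Lambda(1+\beta_i)\alpha+o(1).$$

*Proof.* The mixture occupies every node of $F_{i-1}$, so it survives.

Write $\eta=\eta_i$. At a given step, let $p_j$ be the normalized weights of the members present, and let $z^{(j)}$ be their increments (1). Let $z^*$ be the increment of $F_{i-1}$.

The total weight starts below $2N_i$. At each step it is multiplied by $\sum_jp_je^{z^{(j)}}$, and it only decreases when members leave. It is always at least the weight of $F_{i-1}$. Thus
$$\sum_{t\le K(T_{i-1})}\Big(z^*_t-\ln\sum_jp_je^{z^{(j)}_t}\Big)\le\ln(2N_i).\tag{3}$$

If $F_{i-1}$ has mean $o$ and variance $V$ at step $t$, then
$$\mathbb E[z^*\mid\mathcal F_t]=\frac{\eta\delta^2}{2}\big(\|m_t\|^2-\|o-m_t\|^2-(1-\eta)V\big).$$

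Let $o'$ and $V'$ be the mean and variance of the mixture, and put $R^2=\sum_jp_j\|o^{(j)}-o'\|^2$. Then
$$\sum_jp_j\|o^{(j)}\|^2=\|o'\|^2+R^2,\qquad V'=\sum_jp_jV^{(j)}+R^2.$$
All increments are $O(\delta)$, so
$$\ln\sum_jp_je^{z^{(j)}}=\sum_jp_jz^{(j)}+\tfrac12\operatorname{Var}_p(z)+O(\delta^3).$$
The conditional mean of $\operatorname{Var}_p(z)$ is $\eta^2\delta^2R^2+O(\delta^3)$. Combining these identities gives
$$\mathbb E\Big[\ln\sum_jp_je^{z^{(j)}}\,\Big|\,\mathcal F_t\Big]=\frac{\eta\delta^2}{2}\big(\|m_t\|^2-\|o'-m_t\|^2-(1-\eta)V'\big)+O(\delta^3).$$

As in Lemma 2, replacing the terms of (3) by their conditional means changes the stopped sum by $o(\log n)$. Divide by $\eta(1-\eta)\delta^2K(T_{i-1})/2$, and replace $m_t$ by $q$. The claim follows because $1/(1-\eta)=1+\beta_i$ and $1/(\eta(1-\eta))=(1+\beta_i)^2/\beta_i$. ∎

**Lemma 4 (Extension).** *If $M_i$ survives, extending it changes $U$ and $D$ by $o(1)$, before pruning.*

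*Proof.* The variables $\zeta_{i,t}$ are independent of the reference path and of $M_i$. The new forecasts are therefore independent uniform draws from the old ones. All squared distances are bounded, so Chebyshev's inequality applies. ∎

### A1.3 A Good Schedule

Suppose that $F_0$ survives and that $4\Lambda\alpha<\gamma\nu_i$ for all $i$.

The mixture $M_i$ depends on the schedule only through $T_0,\dots,T_{i-1}$. We may therefore select a schedule inductively by
$$\frac1{T_i}=\min\Big\{\frac1{T_{i-1}},\ \gamma\Big(\Big\lceil\frac{U(M_i)}{\gamma\nu_i}\Big\rceil+1\Big)\Big\}.$$

If $T_i=T_{i-1}$, then $F_i=M_i$ survives. Otherwise $1/T_i\ge U(M_i)/\nu_i+\gamma$. By Lemmas 2 and 4, the cost of the reference path, divided by $\ln n$, is then at most
$$T_i\big(U(M_i)+4\Lambda\alpha\big)+o(1)\le\nu_i-T_i(\gamma\nu_i-4\Lambda\alpha)+o(1)<\nu_i.$$
So $F_i$ survives pruning. In both cases,
$$1/T_i\le U(M_i)/\nu_i+2\gamma.\tag{4}$$

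We will take the $\beta_i$ decreasing and, for $i\ge2$, set
$$h_i=\nu_i-\nu_{i-1}=\nu_{i-1}\,(\beta_{i-1}-\beta_i)\,\frac{\beta_i}{(1+\beta_i)^2}.\tag{5}$$
Put $\Phi_i=D(M_i)+\beta_iU(M_i)$. Substituting (4) and (5) into Lemma 3 gives
$$\Phi_i\le\Phi_{i-1}+O(\gamma+\Lambda\alpha)+o(1)\qquad(i\ge2).$$
Applying Lemma 3 once more for $i=1$, and using (2), we obtain
$$D(M_{i^*})\le\frac{1+\beta_1}{c^2}+\frac{(1+\beta_1)^2h_1}{\beta_1T_0}+C(\gamma+\Lambda\alpha)+o(1).\tag{6}$$
Here $C$ depends only on the $\beta_i$ and $h_i$.

One more property of (5) is needed. Start the recursion at $(\beta,\nu)$ and let the $\beta_i$ decrease toward zero in equal steps. As the mesh tends to zero, $\ln(\nu_\ell/\nu)$ tends to $G(\beta)$, by convergence of Riemann sums.

### A1.4 Choice of Constants

**Part (a).** Since $\rho_u>\rho^*(c)$, there is $\beta_0\in(0,c^2-1)$ with $G(\beta_0)>\ln(1+1/\rho_u)$. Put $\nu_0=\rho_u$ and use (5) for all $i\ge1$. For a fine enough mesh, $\nu_\ell>1+\rho_u$. Thus $\tau_\ell>1$ and $\nu_i=\rho_u+\tau_i$.

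Take $m=q$, so that $\alpha=0$, and put $1/T_0=1/(c^2\rho_u)+\gamma$. By Lemma 2 the query probes the reference path. The same lemma shows that $F_0$ survives, because $T_0/c^2<\rho_u$. The right side of (6) is
$$(1+\beta_0)/c^2+O(\gamma)+o(1),$$
and its leading term is below $1$.

**Part (b).** Fix $T_0\in(e,e+\varepsilon)$, and then $\beta_1$ with $(1+1/\beta_1)e/T_0<1$. Put $h_1=\nu_1=e/(1+\beta_1)$. Since $\nu_1e^{G(\beta_1)}>1$, a fine enough mesh in (5) gives $\tau_\ell=\nu_\ell>1$. Here $\nu_i=\tau_i$, and none of these constants depends on $c$.

Let $m$ divide the segment so that $\|m-q\|:\|m-x\|=\sqrt{\rho_q}:\sqrt{\rho_u}$. By (2) and the hypothesis,
$$T_0\|m-q\|^2\le\frac{T_0}{e+\varepsilon}\rho_q+o(1),\qquad T_0\|m-x\|^2\le\frac{T_0}{e+\varepsilon}\rho_u+o(1).$$
By Lemma 2, the query probes the reference path and $F_0$ survives. Since $\alpha\le1/c+o(1)$, the right side of (6) is
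$$(1+1/\beta_1)e/T_0+O(\gamma+\Lambda/c+c^{-2})+o(1).$$
Its leading term is again below $1$.

**Completion.** In either part, write the leading term as $1-4\epsilon'$. Choose $\Lambda$ with $1/(2\Lambda^2)\le\epsilon'$, and then choose $\gamma$ small. In part (b), finally choose $c_0$ large. This ensures that $4\Lambda\alpha<\gamma\nu_i$ and $D(M_{i^*})\le1-3\epsilon'$.

Some probed slot therefore has $\mathbb E_\mu\|y-q\|^2\le1-3\epsilon'$. By (2), every invalid answer has $\|y-q\|^2\ge1-2\epsilon'$. By Markov's inequality, a sample from this slot is valid with probability at least $\epsilon'$.

The choice of this slot depends only on the seed, and not on the sampling coins. So one of its $\lceil\log n\rceil$ independent samples is valid with probability $1-o(1)$. ∎

## Appendix 2: Proof of the Lower Bounds

We nest random instances inside one another and show that each round of merging forgets which cluster contains the neighbor. A single level uses hypercontractivity, as in [4, 18]. The induction over levels resembles round elimination [19]. Again we scale so that $cr=1$.

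**Proposition 1.** *Let $U_0,\dots,U_\ell>0$. For $1\le i\le\ell$, let $h_i,R_i>0$ and $\sigma_i\in(0,1)$. Put $\tau_i=h_1+\dots+h_i$ and $\tau_0=0$. Suppose that*
$$\tau_\ell<1,\qquad U_0<c^{-2},\qquad U_\ell+\sum_iR_i^2>1,$$
*and that for every $i$,*
$$U_{i-1}=U_i+R_i^2-2\sigma_iR_i\sqrt{U_i},\tag{7}$$
$$\sqrt{\rho_q}+\sigma_i\sqrt{\rho_u+\tau_{i-1}}<\sqrt{(1-\sigma_i^2)h_i}.\tag{8}$$
*Then $(\rho_q,\rho_u)$ is not achievable.*

Sections A2.1–A2.3 prove the proposition. Fix an index that meets the resource bounds of Definition 3, and fix its seed. We show that it succeeds with probability $o(1)$ on the following distribution, uniformly in the seed.

### A2.1 The Hard Instance

Let $d=\lceil\log^2n\rceil$ and $N_i=\lceil n^{h_i}\rceil$. Each occurrence of $g$ below is a fresh $N(0,I/d)$ vector.

A *plain cluster* of level $0$ at $o$ is the single point $o$. A plain cluster of level $i$ at $o$ consists of $N_i$ independent plain clusters of level $i-1$, each at a center $o+R_ig$. The table of a cluster is built by merging its children's tables from left to right.

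Draw $X_\ell=\sqrt{U_\ell}\,g$. For $i=\ell,\dots,1$, put
$$\Delta_i=R_i\Big(\sigma_iX_i/\sqrt{U_i}+\sqrt{1-\sigma_i^2}\,g\Big),\qquad X_{i-1}=X_i-\Delta_i.$$
By (7), $X_i$ has the law of $\sqrt{U_i}\,g$. Independently, draw $q$ uniformly from $[0,n^2]^d$ and each $J_i$ uniformly from $[N_i]$. Let $o_i=q-X_i$, so that $o_{i-1}=o_i+\Delta_i$.

The *planted cluster* $C_0$ is the point $o_0$. The planted cluster $C_i$ is a plain cluster of level $i$ at $o_i$ whose child number $J_i$ is replaced by $C_{i-1}$. The dataset is $C_\ell$, which has at most $n$ points. A point's identifier is its list of child numbers.

By Gaussian concentration, with probability $1-o(1)$, the point $o_0$ is within distance $1/c$ of $q$, and every point outside $C_{\ell-1}$ is farther than $1$. Success then requires nominating an identifier whose top child number is $J_\ell$.

### A2.2 Comparison with Plain Clusters

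Let $\Omega$ consist of $q$ and all the $o_i$ and $J_i$. For a node $v$, define two laws of $\Sigma_v$:

- $\mathsf P^i_v$ is its law for a plain cluster of level $i$ at $o_i$, using the identifiers of $C_i$.
- $\mathsf Q^i_v$ is the same law conditioned on child $J_i$ having center $o_{i-1}$.

Call level $i$ *exposed* if some probed node $v$ has a sketch $s=\Sigma_v(C_i)$ with $\mathsf Q^i_v(s)>e^2\mathsf P^i_v(s)$. Let $\mathcal G_i$ be the event that none of the levels $1,\dots,i$ is exposed.

**Lemma 5.** *For every probed $v$, every $s$ and every $i\ge1$,*
$$\Pr[\mathcal G_{i-1},\,\Sigma_v(C_i)=s\mid\Omega]\le e^{2(i-1)}\mathsf Q^i_v(s),\qquad
\Pr[\mathcal G_i,\,\Sigma_v(C_i)=s\mid\Omega]\le e^{2i}\mathsf P^i_v(s).$$

*Proof.* The second inequality holds with equality for $i=0$.

Given $\Omega$, the other children of $C_i$ are independent of $C_{i-1}$ and its history. By Definition 1, $\Sigma_v(C_i)$ is therefore obtained from $\Sigma_v(C_{i-1})$ by a Markov kernel. This kernel maps $\mathsf P^{i-1}_v$ to $\mathsf Q^i_v$. Applying it to the second inequality for $i-1$ gives the first inequality for $i$.

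On $\mathcal G_i$, only sketches with $\mathsf Q^i_v(s)\le e^2\mathsf P^i_v(s)$ occur. This gives the second inequality for $i$. ∎

### A2.3 Exposure Is Unlikely

**Lemma 6.** $\Pr[\mathcal G_{i-1}\setminus\mathcal G_i]=o(1)$.

*Proof.* Drop the superscript $i$. Let $\mathcal E_v$ be the set of sketches in which the parent of $v$ is occupied. For the root, let it contain all sketches.

A sketch outside $\mathcal E_v$ has the same probabilities as its truncation to the first unoccupied node, and that node is also probed. So exposure always has a witness in some $\mathcal E_v$. Put
$$f_v=\mathsf Q_v\{s\in\mathcal E_v:\mathsf Q_v(s)>e^2\mathsf P_v(s)\}.$$
By Lemma 5, it suffices to show that
$$\mathbb E\sum_{v\text{ probed}}f_v=o(1).\tag{9}$$

*Removing the boundary.* The law of $(o_i,X_i,\Delta_i)$ is within total variation distance $O(d/n^2)$ of the law in which $o_i$ is uniform on the cube and independent of $(X_i,\Delta_i)$. The sum in (9) is at most $n$, since (8) implies $\rho_q<1$. We may therefore use the independent law.

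Condition on $o_i$ and $J_{i+1},\dots,J_\ell$. This fixes $\mathsf P_v$. Now $f_v$ is a function of $(J_i,\Delta_i)$, and whether $v$ is probed is a function of $X_i$.

Let $\lambda_v=\mathsf P_v(\mathcal E_v)$, and let $\pi_v$ be the probability that $v$ is probed. Since the degree is $n^{o(1)}$, the resource bounds give
$$\sum_v\lambda_v\le n^{\rho_u+\tau_i+o(1)},\qquad\sum_v\pi_v\le n^{\rho_q+o(1)}.\tag{10}$$

*One sketch describes few children.* Let $Z_1,\dots,Z_{N_i}$ be the independent child centers of the plain cluster. Superadditivity of relative entropy against a product law gives
$$\sum_j\mathrm{KL}\big(Z_j\mid\Sigma_v=s\;\big\|\;Z_j\big)\le\mathrm{KL}\big(Z\mid\Sigma_v=s\;\big\|\;Z\big)\le\ln\frac1{\mathsf P_v(s)}.$$

The function $\varphi(u)=u\ln u-u+1$ is nonnegative, and $\varphi(u)\ge u$ for $u\ge e^2$. Therefore
$$f_v\le\sum_{s\in\mathcal E_v}\mathsf P_v(s)\,\varphi\big(\mathsf Q_v(s)/\mathsf P_v(s)\big).$$
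Given $J_i=j$, the mean of this $\varphi$-term over $\Delta_i$ is the $j$-th divergence above. Averaging over $J_i$ and using $|\mathcal E_v|\le2^w$, we get
$$\mathbb Ef_v\le\frac1{N_i}\sum_{s\in\mathcal E_v}\mathsf P_v(s)\ln\frac1{\mathsf P_v(s)}\le\frac{\lambda_v}{N_i}\ln\frac{2^w}{\lambda_v}.\tag{11}$$

*Summing over nodes.* By (8), there is $a\in(0,1)$ with
$$\frac{\rho_q}{a}+\frac{\sigma_i^2(\rho_u+\tau_{i-1})}{1-a}<(1-\sigma_i^2)h_i.\tag{12}$$
Define $b\in(0,1)$ by $(1-a)(1-b)=\sigma_i^2ab$. Then $a+b-1=ab(1-\sigma_i^2)>0$. Consequently $(\lambda\ln(2^w/\lambda))^a\le n^{o(1)}\lambda^{1-b}$ for $\lambda\in[0,1]$.

After rescaling, $\Delta_i$ and $X_i$ are $\sigma_i$-correlated standard Gaussian vectors. Apply Fact 2 to the average of $f_v$ over $J_i$ and to the indicator that $v$ is probed. With (11), Hölder's inequality and (10), this gives
$$\mathbb E\sum_{v\text{ probed}}f_v\le n^{o(1)}N_i^{-a}\sum_v\lambda_v^{1-b}\pi_v^b\le n^{\,b\rho_q+(1-b)(\rho_u+\tau_i)-ah_i+o(1)}.$$
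Apart from $o(1)$, the exponent equals $ab$ times the left side of (12) minus $ab$ times its right side. It is therefore negative, which proves (9). ∎

**Proof of Proposition 1.** By Lemma 6, $\mathcal G_\ell$ holds with probability $1-o(1)$.

Neither the probed set nor $\mathsf P^\ell_v$ depends on $J_\ell$, and each sketch nominates at most $w$ identifiers. By Lemma 5, the probability that $\mathcal G_\ell$ holds and some nominee has top child number $J_\ell$ is at most
$$e^{2\ell}\,n^{\rho_q+o(1)}\,w/N_\ell.$$
This is $o(1)$, because (8) implies $\rho_q<h_\ell$. Averaging over seeds contradicts correctness. ∎

### A2.4 Choice of Constants

**Lemma 7.** *Let $\beta_0>0$ and $0<\nu_0<\nu^*$ satisfy $G(\beta_0)<\ln(\nu^*/\nu_0)$. Then there are $\nu_0<\nu_1<\dots<\nu_\ell<\nu^*$ and $\sigma_i\in(0,1)$ with*
$$\sigma_i^2\nu_{i-1}<(1-\sigma_i^2)(\nu_i-\nu_{i-1}).\tag{13}$$
*Moreover, with these $\sigma_i$, for every $U_0>0$ there are $U_i,R_i>0$ that satisfy (7) and*
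$$U_\ell+\sum_iR_i^2=(1+\beta_0)U_0.$$

*Proof.* Put $\beta_i=(1-i/\ell)\beta_0$ and
$$\sigma_i^2=\frac{(\beta_{i-1}-\beta_i)\beta_{i-1}}{(1+\beta_{i-1})^2}.$$
As $\ell\to\infty$, the product $\prod_i(1-\sigma_i^2)^{-1}$ tends to $e^{G(\beta_0)}<\nu^*/\nu_0$. For large $\ell$ we can therefore choose $\nu_i>\nu_{i-1}/(1-\sigma_i^2)$ with $\nu_\ell<\nu^*$. This is (13).

With $\xi_i=1/\beta_{i-1}$, define
$$U_i=\frac{U_{i-1}}{1-\sigma_i^2(1-\xi_i^2)},\qquad R_i=(1+\xi_i)\sigma_i\sqrt{U_i}.$$
These satisfy (7). Let $D_i=U_i+\sum_{j\le i}R_j^2$. Then $D_i-D_{i-1}=2(1+\xi_i)\sigma_i^2U_i$, and so
$$D_i-D_{i-1}+\beta_{i-1}(U_i-U_{i-1})=\frac{(1+\beta_{i-1})^2}{\beta_{i-1}}\sigma_i^2U_i=(\beta_{i-1}-\beta_i)U_i.$$
Thus $D_i+\beta_iU_i$ does not depend on $i$. Since $\beta_\ell=0$, we get $D_\ell=(1+\beta_0)U_0$. ∎

**Part (a).** Since $\rho_u<\rho^*(c)$, there is $\beta_0>c^2-1$ with $G(\beta_0)<\ln(1+1/\rho_u)$. Apply Lemma 7 with $\nu_0=\rho_u$, $\nu^*=1+\rho_u$, and
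$$1/(1+\beta_0)<U_0<c^{-2}.$$
Put $h_i=\nu_i-\nu_{i-1}$, so that $\tau_\ell<1$ and $\rho_u+\tau_{i-1}=\nu_{i-1}$. By (13), condition (8) holds for all sufficiently small $\rho_q$. Proposition 1 applies.

**Part (b).** Put $\theta=e-\varepsilon$, which we may assume is positive. Choose $\beta_0$ with $(1+\beta_0)e^{-G(\beta_0)}>\theta$. Then choose $\nu_0$ and $\hat U$ with
$$\frac{\theta}{1+\beta_0}<\theta\hat U<\nu_0<e^{-G(\beta_0)}.$$
Apply Lemma 7 with $\nu^*=1$ and starting value $\hat U$. Give these levels the sizes $h_i=\nu_i-\nu_{i-1}$. None of them depends on $c$.

For large $c$, insert one more level below them. Its starting value $U$ is slightly less than $c^{-2}$, its ending value is $\hat U$, and its parameters are
$$h=\nu_0,\qquad R^2=\hat U-U,\qquad\sigma^2=1-U/\hat U.$$
This level satisfies (7). It also satisfies (8) when $U$ is close enough to $c^{-2}$, because
$$(\sqrt{\rho_q}+\sqrt{\rho_u})^2\le\theta/c^2<\nu_0U/\hat U=(1-\sigma^2)h.$$

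For the level numbered $i$ in Lemma 7, the sizes of the levels below it now sum to $\nu_{i-1}$. Since $\rho_q,\rho_u\le\theta/c^2$, the strict inequality (13) implies (8) once $c$ is large.

Finally, the sizes sum to $\nu_\ell<1$, and the final squared distance exceeds $(1+\beta_0)\hat U>1$. Proposition 1 applies, and Theorem 1 is proved. ∎
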